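# SHARP ORDERS OF MESH INDEPENDENCE FOR NEWTON'S METHOD AT DISCONTINUOUS OPTIMAL CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth, coercive optimal control problem with a Lipschitz continuous optimal control, the Newton iterates of the Euler discretization are known to stay within $O(h)$ of the continuous iterates. We examine how far the Lipschitz condition can be relaxed. For a Riemann integrable optimal control, and for sufficiently regular starting points uniformly close to the solution, the distance is $O(h+\tau(h))$, where $\tau$ is the averaged modulus of the control. If the dynamics is injective in the control, then in every such problem the worst mesh of size $h$ attains this order, up to a term $O(h)$. If, in addition, the control has at most countably many discontinuities, the order $h$ holds on the meshes $\{i/N\}$ if and only if it has finitely many. For a coercive version of Fuller's problem, the bound $O(h\log(1/h))$ is sharp. Finally, we construct one problem with polynomial data for which no rate holds. Given any sequence tending to zero, there is an initial state for which the minimizer is unique and coercive, the switching times accumulate only at the final time, and the distance exceeds that sequence for infinitely many $N$.

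**Key words.** Newton's method, sequential quadratic programming, optimal control, mesh independence, lower bounds, chattering

**AMS subject classifications.** 49M25, 49M15, 65K10, 11K38

## 1. Introduction.

This paper concerns the distance between the Newton iterates for the optimality system of a control constrained problem and the Newton iterates for its Euler discretization. Here Newton's method is the sequential quadratic programming (SQP) method. Dontchev, Hager, and Veliov [5, Theorem 5.2] proved, under smoothness and coercivity conditions, that this distance is $O(h)$ at the mesh points, uniformly in the iteration number. They assume that the optimal control $u^*$ is Lipschitz continuous. They remark that Riemann integrability would do for uniform convergence, but not for their proof of mesh independence. Coercivity does not prevent $u^*$ from jumping, even infinitely often, between different minimizers of a nonconvex Hamiltonian.

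We show that the order $h$ is governed by the number of jumps. For Riemann integrable $u^*$ we bound the distance by $C(h+\tau(u^*;h))$, where $\tau$ is the averaged modulus. The analysis is local in the supremum norm, so the starting control shares the jumps of $u^*$; otherwise it is required to be Lipschitz, in a sense made precise in section 4.

Our main results are lower bounds, and they hold even if the iteration starts at the solution. For every problem of this class whose dynamics is injective in the control, the upper bound is sharp over meshes of size at most $h$, up to $O(h)$. If the discontinuities are also at most countable, then infinitely many jumps rule out the order $h$ on the meshes $\{i/N\}$ of [5], wherever the jumps are placed, and already for the first iterate. We then show that polynomial data, coercivity, and uniqueness of the minimizer together imply no rate at all. The lower bounds on the meshes $\{i/N\}$ hold along sequences of $N$.

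A general mesh-independence principle for operator equations is due to Allgower et al. [1]; see Weiser, Schiela, and Deuflhard [14] for an affine invariant theory. Alt [2] treated the Lagrange–Newton method in optimal control, and Hintermüller and Ulbrich [9] treated semismooth Newton methods. Papadopoulos and Hintermüller [10] recently studied the growth of iteration counts of active set methods under refinement. In our examples, by contrast, quadratic convergence remains uniform in the mesh.

The closest work, besides [5], is that of Dontchev and Hager [4], who estimate the error of the discrete *solution* by the averaged modulus of Sendov and Popov [11]. Our lower bounds apply to that error as well. We are not aware of an earlier converse to these estimates. For $C^\infty$ systems, Sussmann [12] showed that any measurable control can be time optimal, which is why we insist on polynomial data in the examples.

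Section 2 contains three lower bounds for Riemann sums. Averaging over shifts and dilations, as we do there, is standard in discrepancy theory [3]. Mean squares of sums of dilated sawtooth functions go back to Franel [6] and Gál [8], and the use of Möbius inversion for such systems is classical; see Wintner [15]. Section 3 follows [4, 5] in proving uniform convergence, here on arbitrary meshes. Section 4 gives the upper and lower bounds for mesh independence, and section 5 gives the examples. The last example uses near coincidences of two incommensurable oscillations, a device with which Vijayaraghavan [13] produced rapidly growing solutions of algebraic differential equations.

## 2. Riemann sums.

A *mesh* $\pi$ is a partition $0=t_0<\dots<t_N=1$, with $h_i=t_{i+1}-t_i$ and $|\pi|=\max h_i$. The *standard mesh* $\pi_N$ has $t_i=i/N$. A *shifted mesh of step $h$* has as interior nodes the points of $\sigma+h\mathbb Z$ in $(0,1)$, for some $\sigma$. The letters $c,C$ denote positive constants independent of the mesh and of the iteration number.

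In this section $v:[0,1]\to\mathbb R^n$ is bounded and Riemann integrable. We put

$$D(v,\pi)=\max_{l\le N}\Big|\sum_{i<l}h_iv(t_i)-\int_0^{t_l}v\,dt\Big|,\qquad \tau(v;h)=\int_0^1\operatorname{osc}\big(v;(t-h,t+h)\big)\,dt,$$

where $\operatorname{osc}(v;I)$ is the diameter of $v(I\cap[0,1])$. By dominated convergence, $\tau(v;h)\to0$ as $h\to0$.

LEMMA 2.1. *We have $\sup_{|\pi|\le h}D(v,\pi)\ge c\,\tau(v;h)-Ch$.*

*Proof.* It suffices to consider scalar $v$. Let $\eta=h/2$, $I_j=[j\eta,(j+1)\eta]$, and $o_j=\operatorname{osc}(v;I_j)$. For $t\in I_j$, the interval $(t-h,t+h)$ is covered by $I_{j-2},\dots,I_{j+2}$, so $\tau(v;h)\le5\eta\sum o_j$. Hence there is a set $\mathcal J$ of indices of equal parity, with $I_j\cup I_{j+1}\subset[0,1]$, such that $\eta\sum_{\mathcal J}o_j\ge\tau(v;h)/10-Ch$.

Choose $\xi_j\in I_j$ for $j\in\mathcal J$. Consider meshes that have the intervals $[\xi_j,(j+2)\eta]$ as cells and become arbitrarily fine elsewhere. Their quadrature errors on $[0,1]$ tend to

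$$\sum_{j\in\mathcal J}\int_{\xi_j}^{(j+2)\eta}\big(v(\xi_j)-v(t)\big)\,dt .$$

The supremum of this expression over the $\xi_j$ is at least $\sum_{\mathcal J}\int_{I_{j+1}}(\sup_{I_j}v-v)\,dt$. Its infimum is at most $\sum_{\mathcal J}\int_{I_{j+1}}(\inf_{I_j}v-v)\,dt$. These two numbers differ by $\eta\sum_{\mathcal J}o_j$. □

LEMMA 2.2. *Let $1/2<\beta\le1$. If $D(v,\pi)\le Ch^\beta$ for all shifted meshes of sufficiently small step $h$, then*

$$\int_0^{1-s}|v(t+s)-v(t)|^2dt=O(s^{2\beta-1}).$$

*Proof.* Extend $v$ by zero and let $\hat v(\xi)=\int v(t)e^{-2\pi\mathrm i\xi t}dt$. The $h$-periodic function $\sigma\mapsto h\sum_iv(\sigma+ih)$ has Fourier coefficients $\hat v(m/h)$. It differs from $\hat v(0)$ by $O(h^\beta)$, since the two end cells contribute $O(h)$. With $\lambda=1/h$, Parseval's identity gives $\sum_{m\ne0}|\hat v(m\lambda)|^2\le C\lambda^{-2\beta}$.

Integrate over $\lambda\in[\Lambda,2\Lambda]$ and substitute $\xi=m\lambda$. Since $\sum_{x/2\le m\le x}1/m\ge1/2$ for $x\ge1$, we obtain

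$$T(\Lambda):=\int_{|\xi|\ge\Lambda}|\hat v|^2d\xi\le C\Lambda^{1-2\beta}$$

for large $\Lambda$, and then for all $\Lambda>0$ because $T$ is bounded. By Plancherel's theorem, the integral in the statement is at most

$$C\int\min(1,s^2\xi^2)|\hat v|^2d\xi=2Cs^2\int_0^{1/s}\Lambda T(\Lambda)\,d\Lambda=O(s^{2\beta-1}).\qquad\square$$

On the standard meshes there is no shift to average over, and arithmetic relations among the jump points can produce cancellation. Let $\langle x\rangle=x-\lfloor x\rfloor-\frac12$. Suppose that on an interval $I=(t',t'')\subset[0,1]$ the function $v$ has finitely many jumps $b_j=v(\sigma_j+)-v(\sigma_j-)$ and is Lipschitz with constant $L$ on the remaining subintervals. Then

$$\Big|\sum_jb_j\langle N\sigma_j\rangle\Big|\le2N\,D(v,\pi_N)+C\big(1+\#\{j:N\sigma_j\in\mathbb Z\}\big),\tag{1}$$

where $C$ depends only on $L$ and $\sup|v|$.

To see this, note that $\sum_{i/N\in I}v(i/N)-N\int_Iv$ has norm at most $2ND(v,\pi_N)+C$. Away from the $\sigma_j$, the function $v$ is the sum of $\sum_jb_j1_{(\sigma_j,t'')}$ and an $L$-Lipschitz function, and the latter contributes $O(1)$. The number of nodes in $(\sigma_j,t'')$ is $N(t''-\sigma_j)+\langle N\sigma_j\rangle+\epsilon$, where $|\epsilon|\le1/2$ and $\epsilon$ does not depend on $j$. Finally, $|\sum b_j|\le2\sup|v|+L$, and each node equal to some $\sigma_j$ causes an error $O(1)$.

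THEOREM 2.1. *Let $\sigma_0,\sigma_1,\dots$ be a strictly monotone sequence in $(0,1)$. Suppose that $v$ is Lipschitz, with a common constant, on the open intervals between consecutive $\sigma_j$, and that its jumps satisfy $|b_j|\ge\delta>0$ for $j\ge1$. Then*

$$\limsup_{N\to\infty}N\,D(v,\pi_N)=\infty .$$

*Proof.* Suppose that $ND(v,\pi_N)$ is bounded. Let $\sigma=\lim\sigma_j$. Let $q$ be the denominator of $\sigma$ if $\sigma$ is rational, and $q=1$ otherwise. Put $\alpha_j=q\sigma_j$. For sequences indexed by $N$ we use the seminorm

$$\|a(N)\|_*=\limsup_{X\to\infty}\Big(\frac1X\sum_{N\le X}|a(N)|^2\Big)^{1/2}.$$

For every bounded, Riemann integrable, 1-periodic function $w$,

$$\|w(N\alpha_j)\|_*\to\|w\|_{L^2(0,1)}\quad\text{as }j\to\infty.\tag{2}$$

Indeed, for irrational $\alpha_j$ the two sides are equal by equidistribution. For rational $\alpha_j$, the square of the left side is a Riemann sum of $|w|^2$ with as many nodes as the denominator of $\alpha_j$. These denominators tend to infinity, since the $\alpha_j$ are distinct and bounded.

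Fix $k$, and let $j$ run over a block $\nu<j\le\nu+k$. Apply (1) on the mesh $\pi_{qN}$, with an interval containing just these jumps. By (2) for the indicator of $\mathbb Z$, the counting term in (1) has seminorm tending to zero as $\nu\to\infty$. Thus

$$\limsup_{\nu\to\infty}\Big\|\sum_jb_j\langle N\alpha_j\rangle\Big\|_*\le K,$$

where $K$ does not depend on $k$. The Fourier sum

$$\langle x\rangle_M=-\sum_{0<|m|\le M}\frac{e^{2\pi\mathrm imx}}{2\pi\mathrm im}$$

is within $M^{-1/2}$ of $\langle x\rangle$ in $L^2(0,1)$. Choose $M$ so that $kM^{-1/2}\sup_{j\ge1}|b_j|\le1$. By (2), for all large $\nu$,

$$\Big\|\sum_jb_j\langle N\alpha_j\rangle_M\Big\|_*\le K+2.\tag{3}$$

The sum in (3) is a trigonometric polynomial in $N$, with frequencies $m\alpha_j$ modulo 1.

Let $\sigma$ be irrational. For large $\nu$ these frequencies are all distinct. Those with different $m$ are near different points $m\sigma$, and those with equal $m$ differ by a small nonzero number. Parseval's identity and (3) give $k\delta^2\le2\pi^2(K+2)^2$.

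Now let $\sigma$ be rational, and put $\lambda_j=q|\sigma_j-\sigma|$. Then $\alpha_j\equiv\pm\lambda_j$ modulo 1, with a common sign. For large $\nu$ we have $M\lambda_j<1/2$, so the frequencies $m\lambda_j$ coincide modulo 1 only if they coincide as real numbers. Regard $(0,\infty)$ as a discrete multiplicative group. Define $b(\lambda_j)=b_j$ for $j$ in the block, $b=0$ elsewhere, and

$$a(\lambda)=\sum_{m\ge1}\frac{b(\lambda/m)}m .$$

By (3) and Parseval's identity, the part of $a$ with $m\le M$ has $\ell^2$ norm at most $\sqrt2\pi(K+2)$. The rest has norm at most $M^{-1/2}\sum_j|b_j|\le1$. Möbius inversion gives

$$b(\lambda)=\sum_{m\ge1}\frac{\mu(m)}m\,a(\lambda/m).$$

All these sums are finite, because $a$ and $b$ vanish below the smallest $\lambda_j$ of the block. Young's convolution inequality $\ell^{4/3}*\ell^2\subset\ell^4$ now yields

$$\delta k^{1/4}\le\|b\|_{\ell^4}\le\zeta(4/3)^{3/4}\big(\sqrt2\pi(K+2)+1\big).$$

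In both cases we reach a contradiction by taking $k$ large. □

## 3. Newton's method.

Let $U\subset\mathbb R^m$ be nonempty, closed, and convex. The problem is

$$\text{minimize }G(y(1))+\int_0^1\varphi(y,u)\,dt\quad\text{subject to }\dot y=g(y,u),\ \ y(0)=a,\ \ u(t)\in U,$$

over bounded measurable controls. With $x=(y,u,\psi)$, $H(x)=\varphi(y,u)+\psi^{\mathsf T}g(y,u)$, and the normal cone $N_U$, its optimality system is

$$\dot y=\nabla_\psi H(x),\quad\dot\psi=-\nabla_yH(x),\quad\psi(1)=\nabla G(y(1)),\quad0\in\nabla_uH(x)+N_U(u).\tag{4}$$

The initial condition is always understood. We fix a local minimizer and the corresponding solution $x^*=(y^*,u^*,\psi^*)$ of (4). The following two conditions are in force in sections 3 and 4.

SMOOTHNESS. *The functions $\varphi$, $g$, and $G$ are of class $C^3$. The control $u^*$ is bounded and Riemann integrable. For every $t$ there are continuity points $s_j\to t$ of $u^*$ with $u^*(s_j)\to u^*(t)$.*

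The last requirement is a normalization, achieved by changing $u^*$ on its null set of discontinuities.

COERCIVITY. *For some $\alpha>0$ and all $w\in L^2$ with values in $U-U$,*

$$\Omega(w):=z(1)^{\mathsf T}\nabla^2G(y^*(1))z(1)+\int_0^1(z,w)^{\mathsf T}\nabla^2_{(y,u)}H(x^*)(z,w)\,dt\ge\alpha\|w\|_{L^2}^2,$$

*where $\dot z=\nabla g(y^*,u^*)(z,w)$ and $z(0)=0$.*

This is the coercivity condition of [5]. Let $R(t)=\nabla^2_{uu}H(x^*(t))$, and let $J$ be the set of discontinuities of $u^*$.

LEMMA 3.1. *At every $t$, the inclusion in (4) holds and $w^{\mathsf T}R(t)w\ge\alpha|w|^2$ for $w\in\operatorname{span}(U-U)$. There are $\delta,L>0$ such that, for all $s,t$,*

$$|u^*(t)-u^*(s)|\le L|t-s|\quad\text{or}\quad|u^*(t)-u^*(s)|>\delta.\tag{5}$$

*Consequently $u^*$ has oscillation at least $\delta$ at each point of $J$, the set $J$ is closed, and $u^*$ is $L$-Lipschitz on every interval disjoint from $J$.*

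*Proof.* At a continuity point, the inclusion follows by closedness. The inequality follows by applying coercivity to a constant $w\in U-U$ supported on a shrinking interval at $t$. It extends to the span because $U-U$ is convex and symmetric. The normalization carries both statements to every $t$.

Put $\Delta=u^*(t)-u^*(s)$. By monotonicity of $N_U$ and Taylor's formula,

$$0\ge\Delta^{\mathsf T}\big(\nabla_uH(x^*(t))-\nabla_uH(x^*(s))\big)\ge\alpha|\Delta|^2-C|\Delta|^3-C|t-s||\Delta|.$$

This gives (5) with $\delta=\alpha/(2C)$ and $L=2C/\alpha$. □

On a mesh $\pi$ we write $x_i=(y_i,u_i,\psi_{i+1})$ for $0\le i<N$. The optimality system of the Euler discretization consists of $y_0=a$ and

$$\begin{gathered}\frac{y_{i+1}-y_i}{h_i}=\nabla_\psi H(x_i),\qquad\frac{\psi_{i+1}-\psi_i}{h_i}=-\nabla_yH(x_i),\\ \psi_N=\nabla G(y_N),\qquad0\in\nabla_uH(x_i)+N_U(u_i).\end{gathered}\tag{6}$$

For $\pi_N$ this is the system of [5], with the index of $\psi$ shifted by one. We denote by $\pi x$ the nodal values of a function $x$.

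Both (4) and (6) have the form $0\in f(x)+F(x)$, with four components in the order displayed. Here $F$ contains the normal cone, and $f$ is a linear differential or difference operator plus a smooth map $\Phi$. We measure $x$ in the supremum norm. In the continuous case, $y$ and $\psi$ are continuous, and $u$ is bounded, measurable, and defined everywhere. A residual $r=(r_1,\dots,r_4)$ has the norm

$$\|r\|=\|r_1\|_{L^1}+\|r_2\|_{L^1}+|r_3|+\sup|r_4|,$$

where sequences are identified with step functions. Let $\bar x$ stand for $x^*$ in the continuous case and for $\pi x^*$ in the discrete case.

LEMMA 3.2. *There is $\gamma>0$ such that, in the continuous case and on all sufficiently fine meshes, the inclusion*

$$r\in f(\bar x)+f'(\bar x)(x-\bar x)+F(x)$$

*has a unique solution $x=\Gamma(r)$ for each $r$, and $\Gamma$ is $\gamma$-Lipschitz.*

*Proof.* The inclusion is the optimality system of a linear-quadratic problem. Its quadratic form is $\Omega$, or the Euler analogue $\Omega_\pi$ with coefficients evaluated at $\bar x_i$. As $|\pi|\to0$, these coefficients converge boundedly and almost everywhere to those of $\Omega$. By Lemma 3.1, the discrete coefficient $R_\pi$ is at least $\alpha-C|\pi|$ on $\operatorname{span}(U-U)$. By scaling and density, coercivity of $\Omega$ holds for all $w$ with values in this span.

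Take meshes with $|\pi|\to0$ and step functions $w_\pi$ with values in the span and $\|w_\pi\|_{L^2}=1$. Along a subsequence, $w_\pi$ converges weakly to some $w$. The interpolated linearized states are bounded in $W^{1,2}$ and converge uniformly to the state belonging to $w$. Since $R_\pi w\to Rw$ in $L^2$,

$$\begin{aligned}\Omega_\pi(w_\pi)&=\Omega(w)+\int_0^1(w_\pi-w)^{\mathsf T}R_\pi(w_\pi-w)\,dt+o(1)\\&\ge\alpha\|w\|_{L^2}^2+\alpha\|w_\pi-w\|_{L^2}^2+o(1)=\alpha+o(1).\end{aligned}$$

Thus $\Omega_\pi$ is coercive with constant $\alpha/2$ on all fine meshes. The linear-quadratic problems are therefore strongly convex and uniquely solvable. In the continuous case, the pointwise inclusion and Lemma 3.1 determine a bounded control at every $t$.

Let $\Delta x$ be the difference of two solutions whose residuals differ by $\Delta r$. Monotonicity gives, pointwise,

$$\Delta u^{\mathsf T}\nabla^2_{ux}H(\bar x)\Delta x\le\Delta u^{\mathsf T}\Delta r_4.\tag{7}$$

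By Gronwall's inequality, $\Delta y$ and $\Delta\psi$ are uniformly within $C\|\Delta r\|$ of the solutions of the linearized state and adjoint equations driven by $\Delta u$ with zero residual. Integrating or summing (7) by parts therefore bounds $\Omega(\Delta u)$, or $\Omega_\pi(\Delta u)$, by $C\|\Delta r\|\|\Delta u\|_{L^2}$. Hence $\|\Delta u\|_{L^2}\le C\|\Delta r\|$. Gronwall's inequality gives a bound $C\|\Delta r\|$ for $\Delta y$ and $\Delta\psi$ in the supremum norm. Then (7) and pointwise coercivity give one for $\Delta u$. □

We call $x$ a *Newton step from $\xi$ with residual $r$* if

$$r\in f(\xi)+f'(\xi)(x-\xi)+F(x).$$

Newton's method takes $r=0$. Let $\mathcal B$ be the closed ball of radius $\rho$ about $\bar x$.

THEOREM 3.1. *For every sufficiently small $\rho>0$ there is $h_0>0$ with the following property, in the continuous case and for $|\pi|\le h_0$. Each starting point in $\mathcal B$ generates a unique Newton sequence in $\mathcal B$. It converges Q-quadratically, with a constant independent of the mesh, to the only solution of the optimality system in $\mathcal B$. If $x,x'\in\mathcal B$ are Newton steps from $\xi,\xi'\in\mathcal B$ with residuals $r,r'$, then*

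$$\|x-x'\|\le\tfrac13\|\xi-\xi'\|+\tfrac43\gamma\|r-r'\|.\tag{8}$$

*Proof.* A Newton step is characterized by $x=\Gamma(r-Z(\xi,x))$, where

$$Z(\xi,x)=\Phi(\xi)+\Phi'(\xi)(x-\xi)-\Phi(\bar x)-\Phi'(\bar x)(x-\bar x).$$

The derivative $\Phi''$ is bounded near $\bar x$, uniformly in the mesh. For small $\rho$, the map $\gamma Z$ is therefore $\frac14$-Lipschitz in each argument on $\mathcal B\times\mathcal B$. This proves (8).

We have $\bar x=\Gamma(\bar r)$, where $\bar r=0$ in the continuous case and $\|\bar r\|\le C(|\pi|+\tau(u^*;|\pi|))$ in the discrete case. Choose $h_0$ so that $\gamma\|\bar r\|\le\rho/2$. Since $Z(\bar x,\bar x)=0$, the map $x\mapsto\Gamma(-Z(\xi,x))$ is a contraction of $\mathcal B$ into itself for each $\xi\in\mathcal B$. Thus the Newton map is well defined on $\mathcal B$, and by (8) it is a contraction. Its fixed points are the solutions of the optimality system. The fixed point $\hat x$ is a Newton step from any $\xi\in\mathcal B$ with residual $O(\|\xi-\hat x\|^2)$, so (8) also gives quadratic convergence. □

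## 4. Mesh independence.

From now on $\rho$ is fixed and sufficiently small, and meshes satisfy $|\pi|\le h_0$. Put

$$\omega(t,s)=|t-s|+|u^*(t)-u^*(s)|.$$

A starting point $x^0$ is *admissible* if $\|x^0-x^*\|\le\rho$ and $|x^0(t)-x^0(s)|\le C\omega(t,s)$ for all $s,t$. The second condition holds whenever $x^0-x^*$ is Lipschitz. If $u^*$ is Lipschitz, it says that $x^0$ is Lipschitz, as in [5].

Fix an admissible $x^0$. Let $x^k$ be the continuous Newton sequence starting at $x^0$. Let $x^k_\pi$ be the discrete sequence starting at $\pi x^0$, and let $x_\pi$ be its limit. We define

$$e_k(\pi)=\|x_\pi^k-\pi x^k\|,\qquad e_\infty(\pi)=\|x_\pi-\pi x^*\|,\qquad E(\pi)=\sup_ke_k(\pi).$$

Then $e_\infty\le E$, and $e_\infty$ does not depend on $x^0$. The next lemma adapts [5, Lemma 5.1] to the metric $\omega$.

LEMMA 4.1. *We have $|x^k(t)-x^k(s)|\le C\omega(t,s)$ for all $k,s,t$.*

*Proof.* If $\omega(t,s)>\rho$, this follows from $\|x^k-x^*\|\le\rho$. Let $\omega(t,s)\le\rho$. Then the values of $x^k$ and $x^{k+1}$ at $s$ and $t$ are within $C\rho$ of each other. By their differential equations, $y^{k+1}$ and $\psi^{k+1}$ are Lipschitz with a constant independent of $k$ and $\rho$. Put

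$$\Psi(\xi,x)=\nabla_uH(\xi)+\nabla^2_{ux}H(\xi)(x-\xi),\qquad\Delta=u^{k+1}(t)-u^{k+1}(s).$$

The derivative of $\Psi$ with respect to $\xi$ is $O(|x-\xi|)$. Monotonicity and Lemma 3.1 give

$$\begin{aligned}0&\ge\Delta^{\mathsf T}\big(\Psi(x^k(t),x^{k+1}(t))-\Psi(x^k(s),x^{k+1}(s))\big)\\&\ge\tfrac\alpha2|\Delta|^2-C|\Delta|\big(|t-s|+\rho|x^k(t)-x^k(s)|\big),\end{aligned}$$

with $C$ independent of $\rho$ and $x^0$. For small $\rho$ it follows that

$$|x^{k+1}(t)-x^{k+1}(s)|\le C|t-s|+\tfrac12|x^k(t)-x^k(s)|,$$

and induction completes the proof. □

THEOREM 4.1. *Under smoothness and coercivity, for every admissible starting point and $|\pi|\le h\le h_0$,*

$$E(\pi)\le C\big(h+\tau(u^*;h)\big).$$

*In particular $E(\pi)\to0$ as $|\pi|\to0$, and $E(\pi)=O(|\pi|)$ if $J$ is finite.*

*Proof.* Integrate the differential equations for $x^{k+1}$ over each cell and compare the integrands with their nodal values. By Lemma 4.1, $\pi x^{k+1}$ is a discrete Newton step from $\pi x^k$ with a residual of norm at most

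$$Ch+C\sum_i\int_{t_i}^{t_{i+1}}\omega(t,t_i)\,dt\le C\big(h+\tau(u^*;h)\big).$$

The fourth component of this residual is $O(h)$, because the continuous inclusion holds at $t_i$ and only the adjoint variables are evaluated at $t_{i+1}$. Now use (8) and $e_0=0$. If $J$ is finite, then $\tau(u^*;h)=O(h)$ by Lemma 3.1. □

We turn to lower bounds. Let

$$v^*=g(y^*,u^*),\qquad v^1=g(y^0,u^0)+\nabla g(y^0,u^0)(y^1-y^0,u^1-u^0)$$

be the velocities of $y^*$ and $y^1$. The state equations give

$$\sum_{i<l}h_iv^*(t_i)-\int_0^{t_l}v^*dt=y_{\pi,l}-y^*(t_l)+\sum_{i<l}h_i\big(v^*(t_i)-g(y_{\pi,i},u_{\pi,i})\big).$$

The same computation applies to the linearized state equations of the first step. Hence

$$D(v^*,\pi)\le Ce_\infty(\pi),\qquad D(v^1,\pi)\le Ce_1(\pi).\tag{9}$$

A control component that is decoupled from the rest of the problem can jump without causing any error. The following condition excludes this. It holds, for example, for control-affine dynamics whose input matrix has full column rank.

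INJECTIVITY. *For each $t$, the map $u\mapsto g(y^*(t),u)$ is injective on $U$.*

By compactness there is then $\delta'>0$ such that $|g(y^*(t),u)-g(y^*(t),u')|\ge\delta'$ whenever $u,u'$ lie in the closure of the range of $u^*$ and $|u-u'|\ge\delta$. In the second alternative of (5) we thus have $|v^*(t)-v^*(s)|\ge\delta'-C|t-s|$. Since $u^*$ is bounded, both alternatives imply

$$|u^*(t)-u^*(s)|\le C\big(|t-s|+|v^*(t)-v^*(s)|^2\big).\tag{10}$$

THEOREM 4.2. *Let smoothness, coercivity, and injectivity hold, and let $x^0$ be admissible.*

(a) *For $h\le h_0$,*

$$c\big(h+\tau(u^*;h)\big)\le h+\sup_{|\pi|\le h}E(\pi)\le C\big(h+\tau(u^*;h)\big).$$

(b) *If $E(\pi)=O(h^\beta)$ uniformly over shifted meshes of step $h$, where $1/2<\beta\le1$, then*

$$\int_0^{1-s}|u^*(t+s)-u^*(t)|\,dt=O(s^{2\beta-1}).$$

*The hypothesis holds with $\beta=1$ if and only if $J$ is finite.*

*Proof.* Since $v^*$ is bounded, (10) gives $\tau(u^*;h)\le C(h+\tau(v^*;h))$. Part (a) follows from (9), Lemma 2.1, and Theorem 4.1.

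The estimate in (b) follows from (9), Lemma 2.2, and (10). For $\beta=1$ it implies that $u^*$ agrees almost everywhere with a function of bounded variation. By the normalization, the oscillation of $u^*$ at any point is at most that of this function. It can be at least $\delta$ at only finitely many points, so $J$ is finite. The converse is Theorem 4.1. □

For countable $J$, the standard meshes alone decide the question.

THEOREM 4.3. *Let smoothness, coercivity, and injectivity hold, let $x^0$ be admissible, and let $J$ be at most countable. Then the following are equivalent:*

(i) *$J$ is finite;*

(ii) *$E(\pi_N)=O(1/N)$;*

(iii) *$e_1(\pi_N)=O(1/N)$;*

(iv) *$e_\infty(\pi_N)=O(1/N)$.*

*Proof.* By Theorem 4.1, (i) implies (ii), and (ii) clearly implies (iii) and (iv).

Suppose that $J$ is infinite. Its accumulation points form a nonempty countable closed set, which has an isolated point $\sigma$. On at least one side of $\sigma$, the nearby points of $J$ form a strictly monotone sequence $\sigma_j\to\sigma$. By Lemmas 3.1 and 4.1, both $v^*$ and $v^1$ are Riemann integrable and are uniformly Lipschitz between consecutive $\sigma_j$.

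The value $u^*(\sigma_j)$ is one of the two one-sided limits, so these limits differ by at least $\delta$. The jumps of $v^*$ therefore have size at least $\delta'$. Since $|v^1-v^*|\le C\rho$ and $\rho$ is small, those of $v^1$ have size at least $\delta'/2$. Theorem 2.1 and (9) show that (iii) and (iv) both fail. □

We do not know whether countability can be omitted from Theorem 4.3.

## 5. Examples with polynomial data.

In both examples, optimal controls are taken right continuous on $[0,1)$, with a cluster value at $t=1$. The first example is

$$\text{minimize }\int_0^1\big(y_1^2+(u^3-u)^2\big)\,dt\quad\text{subject to }\dot y_1=y_2,\ \ \dot y_2=u,\ \ |u|\le1.\tag{11}$$

Without the term $(u^3-u)^2$, and on $[0,\infty)$, this is Fuller's problem. We use the following classical facts [7], [16, Chapter 2]. From a nonzero point of the switching curve, the optimal control alternates between $1$ and $-1$. It switches at the times $T(1-\kappa^{-j})$, $j\ge1$, where $\kappa=4.13\ldots$. From the time $T$ on, the state, the control, and the adjoint variable vanish. By scaling, we choose the initial point so that $T=1/2$.

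THEOREM 5.1. *With this initial point, (11) has a unique global minimizer, which satisfies smoothness, coercivity, and injectivity. For every admissible starting point,*

$$0<\limsup_{N\to\infty}\frac{N\,E(\pi_N)}{\log N}<\infty .$$

*Proof.* Since the adjoint vanishes at $t=1$, convexity shows that Fuller's control $u^*$ minimizes $\int_0^1y_1^2dt$ with a free endpoint. It is the only minimizer, by strict convexity in $y_1$. It also annihilates $(u^3-u)^2$, so it is the unique solution of (11). The second derivative of $(u^3-u)^2$ is at least 2 at $u=0,\pm1$, which gives coercivity. Smoothness and injectivity are clear. The $h$-neighborhood of the switching times has measure $O(h\log(1/h))$, so Theorem 4.1 gives the upper bound.

Let $A_j=(0,\frac13)$ for even $j$ and $A_j=(\frac23,1)$ for odd $j$. Fix an odd $k$ and put $I_k=A_k$. Since $\kappa/3>4/3$, we can choose, for $j=k-1,\dots,1$, an integer translate $I_j$ of $A_j$ inside $\kappa I_{j+1}$. The interval $\kappa I_1$ contains an integer $\nu$. Then $\nu\kappa^{-j}\in I_j$ for $1\le j\le k$, and $\frac23\kappa^k<\nu<\kappa^k$.

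Take $N=2\nu$. At the switching times $\sigma_j=(1-\kappa^{-j})/2$, $1\le j\le k$, the numbers $\langle N\sigma_j\rangle=-\langle\nu\kappa^{-j}\rangle$ alternate in sign and have modulus at least $1/6$. The jumps $\pm2$ of $u^*$ alternate too. By (1),

$$2ND(u^*,\pi_N)\ge k/3-C\ge c\log N$$

for large $k$. Since $u^*$ is a component of $v^*$, the lower bound follows from (9). □

The second example is built from a point that bounces at unit speed between the floor $p=0$ and a moving ceiling $p=d(t)$. Polynomial equations and a terminal condition are enough to enforce this motion.

LEMMA 5.1. *Let $d$ be Lipschitz on $[0,1]$ with constant less than 1, positive on $[0,1)$, and zero at 1. Let $0\le p_0<d(0)$. There is exactly one triple $(u,p,q)$, up to null sets, with $p,q$ absolutely continuous, such that almost everywhere*

$$u^2=1,\qquad\dot p=u,\qquad\dot q=(1-u)(2p-d+p\dot d),\qquad q=(1-u)\,p\,(d-p),$$

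*and $p(0)=p_0$, $q(0)=0$, $p(1)=0$. The point $p$ starts upward and reverses exactly when it reaches $d$ or $0$. The reversal times accumulate only at 1.*

*Proof.* Consider the bouncing motion. Each rise ends before time 1, since $d(1)=0$. A fall that begins at $t$ lasts $d(t)<1-t$. Hence the reversal times accumulate exactly at 1, and $0\le p\le d$ gives $p(1)=0$. The function $q=(1-u)p(d-p)$ vanishes on rises and equals $2p(d-p)$ on falls. It is Lipschitz and satisfies the stated differential equation. This proves existence.

Now take any solution. On an interval where $p(d-p)\ne0$, the control agrees almost everywhere with the continuous function $1-q/(p(d-p))$, so it is constant. On such an interval $p$ and $d-p$ are strictly monotone, in opposite directions. The set $\{p<0\}$ is therefore empty, since $p$ would vanish at both ends of a component. Likewise $\{p>d\}$ is empty. The sets $\{p=0\}$ and $\{p=d\}$ are null, since $|\dot p|=1>|\dot d|$.

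Every component of $\{0<p<d\}$ that does not contain $t=0$ is thus a full passage from one wall to the other. A passage beginning at $t$ lasts at least $d(t)/2$, so the components are locally finite in $[0,1)$. Their union has full measure, so they are adjacent and alternate. Finally, if $p_0>0$, then $q(0)=0$ forces the initial direction to be upward. □

We couple three such points. The states are $s,p_1,p_2,p_3,q_1,q_2,q_3$, the control set is $U=\mathbb R^3$, and the ceilings are

$$d_1=\frac s3,\qquad d_2=\frac s2,\qquad d_3=\frac{(p_1-p_2)^2+q_1+q_2}{10}.$$

The problem is

$$\begin{aligned}&\text{minimize }\sum_{i=1}^3p_i(1)^2+\sum_{i=1}^3\int_0^1\Big((1-u_i^2)^2+\big(q_i-(1-u_i)p_i(d_i-p_i)\big)^2\Big)dt\\&\text{subject to }\dot s=-1,\qquad\dot p_i=u_i,\qquad\dot q_i=(1-u_i)(2p_i-d_i+p_i\dot d_i).\end{aligned}\tag{12}$$

Here $\dot d_1=-1/3$, $\dot d_2=-1/2$, and $\dot d_3$ is the polynomial obtained by differentiating $d_3$ along the equations for $p_1,p_2,q_1,q_2$. All data are thus fixed polynomials with rational coefficients. Initially $s=1$, $p_2=\theta\in(0,\frac12)$, and the other states are zero.

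THEOREM 5.2. (a) *If $1+\theta$ is not of the form $3^l/2^j$ with integers $j,l\ge0$, then (12) has a unique global minimizer. It satisfies smoothness, coercivity, and injectivity. Its control takes values in $\{-1,1\}^3$, with switching times accumulating only at 1.*

(b) *For every positive sequence $\varepsilon_N\to0$, there is a dense $G_\delta$ subset of $(0,\frac12)$, consisting of such $\theta$, on which*

$$\limsup_{N\to\infty}\frac{e_\infty(\pi_N)}{\varepsilon_N}=\infty.\tag{13}$$

*Hence the same holds for $E(\pi_N)$, for every admissible starting point. For these $\theta$ we also have*

$$\limsup_{N\to\infty}\frac1{\varepsilon_N}\inf_w\|u^*-w\|_{L^1}=\infty,\tag{14}$$

*where $w$ ranges over the step functions with at most $N$ pieces on arbitrary meshes.*

*Proof.* (a) The cost vanishes exactly when each triple $(u_i,p_i,q_i)$ satisfies the relations of Lemma 5.1. For $i=1,2$ the lemma applies at once. In terms of $s=1-t\le1$, the rises are

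$$\begin{aligned}p_1&=2^{-j}-s&&\text{for }\ \tfrac34\,2^{-j}\le s\le2^{-j},&&j\ge0,\\p_2&=(1+\theta)3^{-l}-s&&\text{for }\ \tfrac23(1+\theta)3^{-l}\le s\le(1+\theta)3^{-l},&&l\ge0.\end{aligned}\tag{15}$$

For $t<1$, the function $q_i$ is zero on these closed intervals and positive elsewhere. Thus $d_3(t)=0$ would require both points to be rising at equal heights. By (15) this means $1+\theta=3^l/2^j$. Hence $d_3>0$ on $[0,1)$, and clearly $d_3(1)=0$.

From $|p_1-p_2|\le1/2$ and $|\dot q_i|\le3d_i\le3/2$ for $i=1,2$, we get $|\dot d_3|\le1/2$. The lemma therefore applies to $i=3$, and exactly one control has cost zero.

The cost consists of squares that vanish along this solution, so $\psi^*=0$. Each square contributes a nonnegative term to $\Omega$, and the terms $(1-u_i^2)^2$ give $\Omega(w)\ge8\|w\|_{L^2}^2$. Smoothness is clear, and injectivity follows from $\dot p=u$.

(b) For each $j$ there is at most one $l$ with $\theta_j:=3^l2^{-j}-1\in(0,\frac12)$. We consider only those $j$ for which it exists. The numbers $\theta_j$ are dense in $(0,\frac12)$, because $\log3/\log2$ is irrational. Choose integers $N_j\ge4^j$ such that $\varepsilon_N\le4^{-j}$ for $N\ge N_j$. By Baire's theorem, the $\theta$ that differ from every $\theta_j$ and satisfy

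$$|\theta-\theta_j|<1/N_j\quad\text{for infinitely many }j$$

form a dense $G_\delta$ set.

Fix such a $\theta$ and a large such $j$. Then

$$0<\eta:=|(1+\theta)3^{-l}-2^{-j}|<1/N_j\le4^{-j}.$$

By (15), both $p_1$ and $p_2$ rise throughout the interval

$$W=\{t:\tfrac34\,2^{-j}<1-t<\tfrac78\,2^{-j}\},$$

whose length is $2^{-j-3}$. On $W$ the third ceiling has the constant height $\eta^2/10$. Therefore $u_3^*$ is a square wave there, with period $P=\eta^2/5<N_j^{-2}/5$.

Let $N$ be an integer nearest to $1/P$, so that $N\ge N_j$. At the nodes $t_i=i/N$,

$$t_i/P=i+t_i(1/P-N).$$

As $t_i$ runs through $W$, the phase $t_i/P-i$ moves monotonically through an interval of length less than $1/2$. Hence the samples $u_3^*(t_i)$ change sign at most once, and they are constant on one half of $W$. The integral of $u_3^*$ over any subinterval of $W$ has modulus at most $P/2\le1/N$. Comparing sum and integral between the first and last nodes of that half gives

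$$2D(u_3^*,\pi_N)\ge2^{-j-4}-3/N .$$

Since $u_3^*$ is a component of $v^*$, (9) yields $e_\infty(\pi_N)\ge c\,2^{-j}\ge c\,2^j\varepsilon_N$, with $c$ independent of $j$. This proves (13).

The interval $W$ contains at least $2^{-j-3}/P-1$ disjoint open intervals of length $P$. A step function with at most $N_j$ pieces is constant on all but at most $N_j$ of them. On each interval where it is constant, its $L^1$ distance from $u^*$ is at least $P$. The total distance is therefore at least

$$2^{-j-3}-(N_j+1)P\ge2^{-j-4}\ge2^{j-4}\varepsilon_{N_j}$$

for large $j$, which proves (14). □

*Remark.* The estimate in [5, Theorem 5.2] is stated for the controls alone, whereas (9) uses the errors in states and controls. To obtain the lower bounds of this section for controls alone, append an unconstrained control $\tilde u\in\mathbb R^n$ and add $|\tilde u-y|^2$ to the integrand. The data remain polynomial, and the minimizer remains unique and coercive. The new optimality condition is linear, so $\tilde u^k=y^k$ for $k\ge1$ in both the continuous and the discrete iteration, and the other variables are unchanged. The control error then dominates the original state and control errors, up to an $O(h)$ contribution from the last cell.
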